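# The Uncurving Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when a parametric model is exactly the marginal of a minimal, regular exponential family. Such a representation, called a lift, is the input to the Quotient Bayesian Learning Rule, and lifts have so far been found one family at a time. We prove that an analytic model has a lift whose mean-parameter space contains no line if and only if any two of its members can be deformed into a common third along paths on which the tails become strictly lighter. The lift is exact, finite-dimensional and global. For models with bounded likelihood ratios no restriction on the lift is needed: analyticity is necessary and sufficient, and the latent variable can always be a Gaussian vector with unknown variances. We deduce a criterion for uncurving a curved exponential family. The full multivariate skew-$t$ family has a lift, whereas the Laplace family and the stable family with unknown index have none.

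## 1 Introduction

Exponential families turn much of inference into convex duality. The Bayesian Learning Rule of Khan and Rue [2023] uses this duality to take natural-gradient steps without inverting a Fisher matrix. The EM algorithm uses it to reduce its M-step to moment matching [Sundberg, 1974, Dempster et al., 1977].

Most heavy-tailed and skewed models are not exponential families. One response is to change the update, through conditional exponential families [Lin et al., 2019], group actions [Kıral et al., 2026] or generalized entropies [Sklaviadis et al., 2026]. Another is to add latent variables until the joint distribution is a full exponential family. The Quotient Bayesian Learning Rule (QBLR) of Lukashchuk et al. [2025] takes this route, which is related to parameter expansion for EM [Meng and van Dyk, 1997, Liu et al., 1998].

The difficulty is that familiar latent representations are usually curved, and freeing their natural parameters tends to enlarge the marginal family. Lukashchuk et al. [2025] avoid this for the Student-$t$ and the Negative Binomial, and they leave three questions open:

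1. Under which conditions can a curved exponential family be "uncurved"?
2. Do skewed heavy-tailed laws have lifts?
3. Does the Laplace family have one?

Our starting observation is that a lift makes the unnormalized density at each point a Laplace transform in the natural parameter. This forces analyticity in the parameter and restricts how the tails can vary. Our main contribution is the converse.

More precisely, we show that a model with bounded likelihood ratios is a marginal of a regular exponential family exactly when it can be parametrized analytically, whatever its curvature or topology (Theorem 1). For analytic models with varying tails, we characterize the existence of a *pointed* lift, a class that contains all the successful lifts of Lukashchuk et al. [2025] (Theorem 2). This settles the first question for pointed lifts, and for arbitrary lifts when the sufficient statistic is bounded or the model is compact. The second question has a positive answer for the skew-$t$, and the third has a negative answer. To our knowledge, no general existence theorem for global lifts was previously known. Proofs are in the appendices.

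## 2 Background and problem setup

### 2.1 Models and lifts

A *model* is a family $\{q_\xi\}_{\xi\in\Xi}$ of positive probability densities on a measurable space $\mathcal Z$, continuous in $\xi$. Here $\Xi\subset\mathbb R^D$ is a connected embedded $C^1$ submanifold of dimension $k\ge1$. We fix a member $q_{\xi_0}$ and write $\ell_\xi=\log(q_\xi/q_{\xi_0})$. The model has *bounded likelihood ratios* if each $\ell_\xi$ is bounded. No uniformity in $\xi$ is required.

An exponential family with latent variable $v$ has the form
$$q_\lambda(dz,dv)=\exp\big(\lambda^\top T(z,v)-A(\lambda)\big)\,H(dz,dv).\tag{1}$$
It is *regular* if the set $\Lambda$ of **all** $\lambda$ with $A(\lambda)<\infty$ is nonempty and open. It is *minimal* if $T$ is not confined to a hyperplane.

**Definition 1** (Lift). *A* lift *of a model is a minimal, regular family (1), together with a surjective $C^1$ submersion $\Pi:\Lambda\to\Xi$, such that the $z$-marginal of $q_\lambda$ is $q_{\Pi(\lambda)}$ for every $\lambda\in\Lambda$. The lift is* pointed *if the closed convex support of $T$ contains no line.*

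The submersion condition makes $\Xi$ a quotient manifold of $\Lambda$, as QBLR requires. A lift is pointed exactly when $T\ge0$ after an invertible affine change of coordinates. For the Normal–Gamma lift one can use the coordinates $\tau,\ z^2\tau,\ (z-1)^2\tau,\ \tau-\log\tau$. The Normal–Wishart and Poisson–Gamma lifts are also pointed.

### 2.2 A running example

Consider the Cauchy family with unknown location $\mu$ and scale one. The Normal–Gamma family is not a lift of it, because its marginals include every scale. Instead, fix $0<c<1/\pi$ and put
$$v\sim\mathcal N(0,e^{-\mu/c}),\qquad z=c\log(g^2/v^2)+(1\pm\pi c)\,C.\tag{2}$$
Here $g$ is standard normal, $C$ is standard Cauchy, the sign is a fair coin, and all four are independent. The characteristic function of $z$ is
$$\frac{e^{i\mu t}}{\cosh(\pi ct)}\cdot e^{-|t|}\cosh(\pi ct)=e^{i\mu t-|t|}.$$
The law of $z$ given $v$ does not involve $\mu$. Hence $(z,v)$ follows a regular exponential family with $T=v^2$, and (2) is a lift.

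## 3 Existence of lifts

Let $X$ be the Banach space of bounded measurable functions on $\mathcal Z$ with the supremum norm.

**Definition 2** (Analytic model). *A model is* analytic *if $\Xi$ is a real-analytic submanifold and there are $\xi_1,\dots,\xi_m\in\Xi$ such that, with*
$$S=1+|\ell_{\xi_1}|+\dots+|\ell_{\xi_m}|,$$
*the map $\xi\mapsto\ell_\xi/S$ is real-analytic from $\Xi$ to $X$.*

The model determines the *tail scale* $S$ up to bounded factors, and only this class matters. For the Student-$t$ with unknown degrees of freedom, $S\asymp1+\log(1+|z|^2)$. With bounded likelihood ratios, $S\asymp1$.

Our first theorem shows that example (2) is universal.

**Theorem 1** (Bounded likelihood ratios).

*(i) Every $k$-dimensional analytic model with bounded likelihood ratios has a lift of the form*
$$v_j\sim\mathcal N\big(0,-1/(2\lambda_j)\big)\ \text{ independently for } j\le k,\qquad z\mid v\sim K(\cdot\mid v),\tag{3}$$
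*where $\Lambda=(-\infty,0)^k$ and the kernel $K$ does not depend on $\lambda$. The map $\Pi$ is an analytic local diffeomorphism. It can be chosen bijective if $\Xi$ is analytically diffeomorphic to $\mathbb R^k$.*

*(ii) Conversely, if the marginals of a regular exponential family have bounded likelihood ratios, then they form an analytic model over $\Lambda$.*

Theorem 1 is proved in Appendix B. When the tails vary, one further condition appears.

**Definition 3** (Directed model). *In an analytic model, a tangent vector $u$ at $\xi$ is* lightening *if there are $c,C>0$ with*
$$\partial_u\ell_\xi(z)\le C-c\,S(z)\quad\text{for all }z.$$
*Write $\xi\prec\xi'$ if some piecewise $C^1$ path from $\xi$ to $\xi'$ has only lightening velocities. The model is* directed *if for all $\xi,\xi'$ there is $\xi''$ with $\xi\prec\xi''$ and $\xi'\prec\xi''$.*

If $S$ is bounded, every vector is lightening, so the model is directed. For the Student-$t$, a vector is lightening when it increases the degrees of freedom.

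**Theorem 2** (Uncurving theorem). *An analytic model has a pointed lift if and only if it is directed. In that case it has a pointed lift with $D+3$ natural parameters and analytic $\Pi$, whose latent variable takes values in $[0,\infty)\times\mathbb N^{D+2}$ and is itself the sufficient statistic.*

Theorem 2 is proved in Appendix C. For curved exponential families, analyticity need not be assumed. Let $\exp(\eta^\top t(z)-\psi(\eta))$ be a minimal exponential family, and let $M$ be a connected embedded $C^1$ submanifold of the interior of its natural parameter space. After passing to a linear subfamily, we may assume that $M$ lies in no proper affine subspace. Define the convex cone
$$B=\{u:\ u^\top t\text{ is essentially bounded above}\}.$$

**Corollary 3** (Curved exponential families). *The curved family $M$ has a pointed lift if and only if*

*(i) $M$ is a real-analytic submanifold, and*

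*(ii) any two points of $M$ lead to a common third along piecewise $C^1$ paths in $M$ whose velocities lie in the interior of $B$.*

*Condition (i) is necessary for any lift. If $t$ is bounded, it is also sufficient.*

The following obstructions apply to all lifts, pointed or not.

**Proposition 4** (Obstructions).

*(i) If $\Xi$ is compact and the model has a lift, then its likelihood ratios are bounded.*

*(ii) If $B=\{0\}$ and $M$ has a lift, then $M$ is an open convex set.*

*(iii) The Laplace location–scale family has no lift.*

*(iv) No family of stable laws on $\mathbb R$ with non-constant index has a lift.*

In particular, a compact curved family has a lift if and only if it is analytic and $t$ is bounded. Corollary 3 and Proposition 4 are proved in Appendix D.

## 4 The uncurving construction

With bounded likelihood ratios, we reparametrize the model by $\xi=\Phi(y)$, $y\in\mathbb R^k$. The map $\Phi$ varies so slowly that the density keeps a positive real part for $|\operatorname{Im}y_j|\le\pi$. The kernel in (3) is then
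$$K(z\mid v)=\mathbb E_g\Big[2^{-k}\sum_{\sigma\in\{\pm1\}^k}q_{\Phi(u+i\pi\sigma)}(z)\Big],\qquad u_j=\log\frac{g_j^2}{v_j^2},\quad g\sim\mathcal N(0,I).\tag{4}$$
For the Cauchy family with $\Phi(y)=cy$, this is (2).

With varying tails, (4) fails, because the phase of the continued density is unbounded in $z$. We proceed in four stages.

(i) Directedness gives a reference path of ever lighter tails, which every member can join.

(ii) Along a slow parametrization of such a path, the unnormalized negative log-density is a Bernstein function of the path parameter $s$.

(iii) We arrange enough paths in a finite-dimensional family indexed by $w$. Their Lévy densities have the form $\nu_0(x,z)e^{x\mathcal R(w;x,z)}$, where $\mathcal R$ is a power series in $w$ with bounded functions as coefficients.

(iv) Replacing $s$ by $s-\kappa(w)$ multiplies the Lévy density by $e^{x\kappa(w)}$. If $\kappa$ majorizes $\mathcal R$, every coefficient becomes nonnegative, which yields a joint Laplace transform.

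Stage (iv) only slides points along their paths, so the marginal family is not enlarged.

## 5 Skewed and heavy-tailed families

Table 1 applies these results. The positive entries are verified in Appendix E.

| Family | Lift | Reason |
|---|---|---|
| Any analytic model of positive distributions on a finite set | yes | Theorem 1 |
| Multivariate skew-$t$, all of $(\mu,\Sigma,\alpha,\nu)$ free | yes | Theorem 2 |
| Logistic location–scale | yes | Theorem 2 |
| Laplace location–scale | no | Proposition 4(iii) |
| Stable, fixed index in $(1,2)$; location, scale and skewness in $(-1,1)$ free | yes | Theorem 1 |
| Stable, free index | no | Proposition 4(iv) |
| $\mathcal N(m(\theta),\sigma^2\Sigma(\theta))$ with $m,\Sigma$ analytic and $\sigma>0$ free | yes | Theorem 2 |
| $\mathcal N(m,I)$ with $m$ on a non-flat submanifold | no | Proposition 4(ii) |

**Table 1:** Existence of lifts for some standard families.

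The last two rows show how much one free scale can do. A Gaussian regression with a curved mean surface has no lift when its noise variance is known, and has one when the variance is unknown.

## 6 Discussion

**What a lift provides.** For an objective $\mathcal L$ on $\Xi$, the natural-gradient flow of $\mathcal L\circ\Pi$ moves the marginal with velocity $D\Pi\,F^{-1}D\Pi^\top\nabla\mathcal L$, where $F$ is the joint Fisher matrix. This preconditioner is positive definite, so the flow stays in the model and has the correct stationary points.

The quotient metric need not be the marginal Fisher metric, contrary to Theorem 2 of Lukashchuk et al. [2025], which we do not use. The gap comes from the missing information [Louis, 1982]. For example, (3) lifts the trinomial family bijectively and has a flat Fisher metric, while the trinomial metric is spherical.

**Relation to earlier work.** Geiger and Meek [1998], Montúfar and Morton [2017] and Sokoloski [2024] start from a latent-variable model and study its marginal. We address the inverse problem. Nacu and Peres [2005] simulate analytic functions of a coin's bias, but their random stopping rule gives in general a curved family.

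Several ingredients of our proofs are classical. Formula (4) rests on the inversion of the hyperbolic-secant transform [Hirschman and Widder, 1955]. Lemma 2 is a real counterpart of the theorem of Fornæss and Stout [1977] that a polydisc maps onto any connected complex manifold. Stage (i) imitates the description of indecomposable past sets by Geroch et al. [1972]. Stage (ii) uses the link between Pick and Bernstein functions [Schilling et al., 2012]. Stage (iv) is in the spirit of the positivity multipliers of Pólya [1928].

**Limitations.** Pointedness cannot be dropped from Theorem 2, since $\mathcal N(\mu,1)$ is its own lift and is not directed. We do not classify the non-pointed lifts of non-compact models with unbounded likelihood ratios. Definition 2 also excludes some models that have lifts, such as Gaussian mixtures whose components may coincide. Finally, these are existence results: the kernels may be costly to evaluate, and the missing information may be large.

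## 7 Conclusions

For an analytic model, the existence of a pointed exponential-family lift is decided by one order property of its tails. When the tails do not vary, a single Gaussian latent family serves every analytic model of a given dimension. The quotient construction therefore applies far beyond conjugate scale mixtures. Finding computationally economical lifts is the natural next problem.

# A Two tools

**Setting and notation.** We take $q_{\xi_0}$ as the base measure $dz$, so that $q_\xi=e^{\ell_\xi}$. Null sets of $z$ are discarded freely. The functions $1/S$ and $\ell_\xi/S$ span a separable subspace of $X$, so we may arrange that "for all $z$" and "for almost all $z$" agree in Definition 3.

We use two standard facts. First, a map from an open subset of $\mathbb C^n$ to the complexification of $X$ is holomorphic if it is locally bounded and holomorphic for each $z$. This follows from Cauchy's estimates. Second, an embedded analytic submanifold has a tubular neighbourhood whose retraction is an analytic submersion.

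**Lemma 1** (Laplace representation). *For any lift there are positive measures $H_z$ such that, for almost every $z$ and all $\lambda\in\Lambda$,*
$$L_z(\lambda):=\int e^{\lambda^\top t}H_z(dt)=e^{A(\lambda)}q_{\Pi(\lambda)}(z).\tag{5}$$
*Hence $L_z$ is log-convex, is holomorphic for $\operatorname{Re}\lambda\in\Lambda$, and satisfies $|L_z(\lambda)|\le L_z(\operatorname{Re}\lambda)$.*

*Proof.* Choose $\lambda_0\in\Pi^{-1}(\xi_0)$. Let $H_z$ be the conditional law of $T$ given $z$ under $q_{\lambda_0}$, multiplied by $e^{A(\lambda_0)-\lambda_0^\top t}$. Then (5) holds for all rational $\lambda\in\Lambda$ outside one null set. By convexity, $L_z$ is then finite and continuous on $\Lambda$, so (5) extends by continuity. ∎

Write $\mathbb S=\{y\in\mathbb C:|\operatorname{Im}y|<4\}$.

**Lemma 2** (Slow parametrization). *Let $\Omega$ be a connected embedded analytic $n$-manifold, let $G$ be an analytic map from $\Omega$ to a real Banach space, and let $\epsilon>0$. There is a surjective analytic local diffeomorphism $\Phi:\mathbb R^n\to\Omega$ such that $G\circ\Phi$ extends holomorphically to $\mathbb S^n$ with derivative of norm at most $\epsilon$. If $\Omega$ is analytically diffeomorphic to $\mathbb R^n$, then $\Phi$ can be chosen bijective.*

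*Proof.* **Step 1. A smooth surjection.** We construct a surjective local diffeomorphism $P:\mathbb R^n\to\Omega$. For $n=1$ the manifold is a line or a circle, so let $n\ge2$ and fix a complete Riemannian metric.

For an immersed curve $\gamma$ with orthonormal normal frame $E$, consider the map $(t,x)\mapsto\exp_{\gamma(t)}(E(t)x)$. For a geodesic through any given point, this is a local diffeomorphism near a small closed box $\{|t|\le a,\ |x|\le a\}$. Countably many images of such open boxes cover $\Omega$.

Join the corresponding geodesic segments, in order, into one immersed curve defined on $\mathbb R$. Its normal exponential map is a local diffeomorphism on an open set containing the axis and all the closed boxes. That set contains a region $\{|x|<r(t)\}$, with $r$ smooth and positive, which still contains the boxes. This region is diffeomorphic to $\mathbb R^n$.

**Step 2. An analytic surjection.** By Whitney [1934], a $C^1$ map on $\mathbb R^n$ and its derivative can be approximated by an analytic map within any positive continuous error function. Approximate $P$ and retract onto $\Omega$.

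Choose a locally finite family of closed balls on which $P$ is an embedding and whose concentric half-balls cover $\mathbb R^n$. A sufficiently close approximation is a local diffeomorphism on each ball, and its image contains the $P$-image of the half-ball. We may thus assume that $P$ is analytic. If $\Omega$ is analytically diffeomorphic to $\mathbb R^n$, take $P$ to be that diffeomorphism.

**Step 3. Slowing down.** Extend $G\circ P$ to a complex neighbourhood of $\mathbb R^n$. Choose $\delta_m>0$ so that the extension is defined, with derivative at most $1/\delta_m$, within distance $\delta_m$ of the real ball of radius $m+2$. Take $R_1^2\ge32n$ and $R_{j+1}\ge2R_j$, and put
$$\Psi(y)=\sum_{j\ge1}\frac{y}{\sqrt{R_j^2+y^\top y}}.$$
On $\mathbb R^n$ this is a radial analytic diffeomorphism, because its radial profile is unbounded and has positive derivative.

For $y=u+i\tau\in\mathbb S^n$ we have $\operatorname{Re}(R_j^2+y^\top y)\ge(R_j^2+|u|^2)/2$. So the $j$th term has derivative at most $5/\max(R_j,|u|)$. If $m\ge1$ is least with $|u|<R_{m+1}$, then
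$$|\Psi(u)|\le m+2,\qquad\|D\Psi(y)\|\le5(m+1)/R_m.$$
Choose $R_m$ so that the last bound is below $\delta_m\min\{\epsilon,1/(4\sqrt n)\}$. Then $|\Psi(y)-\Psi(u)|<\delta_m$, and $\Phi=P\circ\Psi$ has the required properties. ∎

# B Proof of Theorem 1

**Part (i).** Apply Lemma 2 to $\xi\mapsto\ell_\xi$ with $\epsilon=1/(4\sqrt k)$. Let $Q(y)$ be the continuation of $q_{\Phi(y)}$. For $|\operatorname{Im}y_j|\le\pi$ we have
$$|\arg Q(y)(z)|\le\pi/4,\qquad\|Q(y)\|\le Ce^{|y|/4}.$$
Also $\int Q(y)\,dz=1$, by analytic continuation. For real $u$, define
$$K_u=2^{-k}\sum_{\sigma\in\{\pm1\}^k}Q(u+i\pi\sigma).$$
The terms pair off into complex conjugates with positive real part, so $K_u$ is a probability density.

Let $\varphi$ be holomorphic near $\{|\operatorname{Im}\zeta|\le\pi\}$ and of size $O(e^{|\zeta|/4})$. Integrating $\varphi(\zeta)/(2\sinh\frac{\zeta-y}2)$ around this strip gives, for real $y$,
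$$\varphi(y)=\int_{\mathbb R}\frac{\varphi(u+i\pi)+\varphi(u-i\pi)}2\,\frac{du}{2\pi\cosh\frac{u-y}2}.$$
Applying this in each variable yields
$$q_{\Phi(y)}=\int_{\mathbb R^k}K_u\prod_j\frac{du_j}{2\pi\cosh\frac{u_j-y_j}2}.$$
If $v_j\sim\mathcal N(0,e^{-y_j})$ and $g_j\sim\mathcal N(0,1)$ are independent, then $\log(g_j^2/v_j^2)-y_j$ is the logarithm of a squared Cauchy variable. Its density is $1/(2\pi\cosh(u/2))$.

Hence the kernel (4) has marginal $q_{\Phi(y)}$. The joint law is a minimal, regular family with $T=(v_j^2)_j$ and $\lambda_j=-e^{y_j}/2$.

**Part (ii).** Define $L_z$ as in Lemma 1. At each rational $\lambda\in\Lambda$ it is bounded above and away from zero, uniformly in $z$. Log-convexity extends both bounds locally uniformly to $\Lambda$, and the upper bound extends to $\operatorname{Re}\lambda\in\Lambda$. Thus $L$, $\log L$ and $\log L-A$ are analytic maps from $\Lambda$ to $X$. ∎

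# C Proof of Theorem 2

## C.1 A pointed lift forces directedness

We may assume $T\ge0$. Then $\Lambda$ is closed under decreasing coordinates, and $L_z$ is nondecreasing in each coordinate. Fix $\lambda\in\Lambda$ and a vector $v$ with all entries negative. We claim that $u=D\Pi(\lambda)v$ is lightening.

Otherwise there are points $z_j$ with $\partial_u\ell(z_j)>j-S(z_j)/j$. By (5), $\partial_u\ell\le-\partial_vA(\lambda)$, so $S(z_j)\to\infty$. Taking limits along a free ultrafilter, put
$$g(\xi)=\lim_j\ \ell_\xi(z_j)/S(z_j).$$
The limit is a continuous linear functional on $X$, so $g$ is analytic.

The function $g\circ\Pi=\lim_j\log L_{z_j}/S(z_j)$ is convex and nondecreasing in each coordinate, and $\partial_v(g\circ\Pi)(\lambda)\ge0$. Its gradient at $\lambda$ therefore vanishes, so $\lambda$ is a global minimum. By monotonicity, $g\circ\Pi$ is constant on the orthant below $\lambda$. Since $\Pi$ is open and $\Xi$ is connected, $g\equiv g(\xi_0)=0$. This contradicts
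$$\sum_{i=1}^m|g(\xi_i)|=\lim_j\frac{S(z_j)-1}{S(z_j)}=1.$$

Given $\lambda$ and $\lambda'$, choose $\lambda''$ below both in every coordinate. The two segments to $\lambda''$ project to lightening paths. ∎

## C.2 A directed model has a pointed lift

**Step 0. Set-up and notation.** Let $O\subset\mathbb R^D$ be a tubular neighbourhood of $\Xi$ with retraction $r$. On $N=O\times\mathbb R$ define
$$f(p,a)=\frac{a-\ell_{r(p)}}S\in X,\qquad\text{so that}\qquad e^{-Sf(p,a)}=e^{-a}q_{r(p)}.\tag{6}$$
Extend $f$ holomorphically to a conjugation-invariant open set $U\subset\mathbb C^{D+1}$ whose real points are $N$. Constants $c,C>0$ may change from line to line and never depend on $z$.

Call a vector $v$ at $\zeta\in N$ *ascending* if $\inf_z(Df(\zeta)v)(z)>0$. This condition is open in $(\zeta,v)$ and convex in $v$. By mollification and small corrections, a piecewise $C^1$ ascending path can therefore be made smooth. One can keep a prescribed discrete set of its points, and leave it unchanged for large times if it is already smooth there.

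If $p(t)$ is a lightening path on a compact interval, then $(p(t),a_0+Ct)$ is ascending for large $C$ and every $a_0$.

**Step 1. The reference path.** The sets $\{\xi:\xi\prec\xi'\}$ are open, since a lightening path can be perturbed near its start. They cover $\Xi$, so countably many of them do. By directedness there is a chain $\xi^1\prec\xi^2\prec\cdots$ such that every $\xi$ precedes some $\xi^j$.

Step 0 now gives a smooth ascending path $\chi_0:[0,\infty)\to N$ passing above every $\xi^j$. For each $\xi\in\Xi$, it also gives a smooth ascending path $\chi:[b,\infty)\to N$ with
$$\chi(b)\in\{\xi\}\times\mathbb R,\qquad\chi=\chi_0\text{ on some }[t_1,\infty).\tag{7}$$

**Step 2. Holomorphic versions of the paths.** A *gauge* for $\chi$ is a 1-Lipschitz function $\delta:[b,\infty)\to(0,1]$ such that, for every $t$ and with $\delta=\delta(t)$:

- (G1) $|\chi'(t)|,\ |\chi''(t)|\le1/\delta$.
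- (G2) The complex ball $|\zeta-\chi(t)|\le\delta$ lies in $U$, and on it $\|Df\|,\ \|D^2f\|\le1/\delta$.
- (G3) On that ball, $\operatorname{Re}Df(\zeta)v\ge|\operatorname{Im}Df(\zeta)v|+\delta$ for all complex $v$ with $|v-\chi'(t)|\le\delta$.

On a compact interval every small constant satisfies these conditions, and they persist when $\delta$ decreases. So gauges exist. Fix a gauge $\delta_0$ for $\chi_0$. For a path (7), use the gauge
$$\min\{\delta_0(\max(t,0)),\ \eta+\max(t-t_1,0)\}$$
with $\eta>0$ small. It equals $\delta_0$ for large $t$.

Let $\phi$ be the standard normal density. Fix $\epsilon\in(0,1)$ with
$$e^8\int e^{\epsilon|u|}\big(e^{\epsilon|u|}-1\big)\phi(u)\,du\le\tfrac1{10}.\tag{8}$$
For $\beta\ge b$, let $t:\mathbb R\to(\beta,\infty)$ be an increasing bijection solving
$$t'(y)=\epsilon\min\{\delta(t)^2/2,\ t-\beta\}.\tag{9}$$
It is unique up to translation of $y$. Fix one solution for the reference data $\chi_0,\delta_0,\beta=0$, and translate all others to agree with it for large $y$. Put $\gamma=\chi\circ t$ and $d=\delta\circ t$, and let
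$$\Gamma_{\chi,\beta}=\gamma*\phi.$$
This is an entire function. The subscript $0$ will denote the reference objects.

The right side of (9) is $\epsilon$-Lipschitz in $t$, and $t'\le\epsilon d^2/2$. Hence $\log t'$ and $\log d$ are $\epsilon$-Lipschitz in $y$. By (G1), both $\gamma$ and $\chi'\circ t$ have derivative at most $\epsilon d$. Between $y$ and $y-u$ they therefore change by at most $d(y)(e^{\epsilon|u|}-1)$.

For real $y$ and $|\tau|<4$, write $\Gamma(y+i\tau)=\int\gamma(y-u)\phi(u+i\tau)\,du$, and likewise for $\Gamma'$. The kernel has integral one and modulus at most $e^8\phi(u)$. By (8),
$$|\Gamma(y+i\tau)-\gamma(y)|\le\frac{d(y)}{10},\qquad\Gamma'(y+i\tau)=t'(y)\big(\alpha\,\chi'(t(y))+e\big),\tag{10}$$
where $\alpha=\int\frac{t'(y-u)}{t'(y)}\phi(u+i\tau)\,du$ satisfies $|\alpha-1|\le1/10$, and $|e|\le d(y)/10$.

Apply (G1)–(G3) with $v=\chi'+e/\alpha$. The derivative $h=(f\circ\Gamma)'$ then satisfies
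$$\operatorname{Re}h(y+i\tau)\ge0.9\,t'(y)\,d(y),\qquad\|h\|\le2.\tag{11}$$
For very negative $y$, equation (9) gives $t=\beta+k_\beta e^{\epsilon y}$ with a constant $k_\beta>0$. Thus $\Gamma'=O(\min\{1,e^{\epsilon\operatorname{Re}y}\})$ on $\mathbb S$, and $\Gamma(-\infty)=\chi(\beta)$.

**Step 3. An open set of good curves.** Put $W_j(y)=\min\{e^{\epsilon\operatorname{Re}y},e^{-j\operatorname{Re}y}\}$. Let $Y_{\mathbb C}$ be the Banach space of holomorphic maps $\Delta:\mathbb S\to\mathbb C^{D+1}$ with $\Delta(+\infty)=0$ and finite norm
$$\|\Delta\|=\sup_{\mathbb S}|\Delta'|/W_4.$$
Let $Y$ consist of those maps that are real on $\mathbb R$. We have $|\Delta(y)|\le C\|\Delta\|\min\{1,e^{-4\operatorname{Re}y}\}$, and the limit $\Delta(-\infty)$ exists uniformly in the strip.

Write $h_\Delta=(f\circ(\Gamma_0+\Delta))'$ and $\mathbb S_\pi=\{|\operatorname{Im}y|\le\pi\}$. Call $\Delta\in Y$ *good* if $\Gamma_0+\Delta$ maps $\mathbb S_\pi\cup\{-\infty\}$ into $U$ and $\operatorname{Re}h_\Delta\ge cW_3$ on $\mathbb S_\pi$ for some $c>0$.

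*Claim A. Each good $\Delta_*$ is the centre of a ball in $Y_{\mathbb C}$ on which $\Gamma_0+\Delta$ maps $\mathbb S_\pi\cup\{-\infty\}$ into $U$ and, with uniform constants,*
$$\operatorname{Re}h_\Delta\ge cW_3,\qquad\|h_\Delta-h_0\|\le CW_3\qquad\text{on }\mathbb S_\pi.\tag{12}$$
*In particular, the good set $\mathcal G$ is open in $Y$.*

For real $y\ge0$ we have $d_0(y)\ge ce^{-\epsilon y}$. Take $\Delta,\tilde\Delta$ in a bounded set and $\operatorname{Re}y\ge y_1$, with $y_1$ large. By (10), both perturbed curves lie in the ball (G2) of the reference path. Hence
$$\|h_\Delta-h_{\tilde\Delta}\|\le Cd_0^{-1}e^{-4\operatorname{Re}y}\|\Delta-\tilde\Delta\|\le CW_3\|\Delta-\tilde\Delta\|.$$
On $\operatorname{Re}y\le y_1$, the image of $\Gamma_0+\Delta_*$ is relatively compact in $U$, so $Df$ and $D^2f$ are bounded near it. All velocities there are $O(W_3)$. In that region, therefore, $\|h_\Delta-h_{\Delta_*}\|\le CW_3\|\Delta-\Delta_*\|$, and both $h_\Delta$ and $h_0$ are $O(W_3)$. A small enough ball gives (12).

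*Claim B. Every $\Delta_{\chi,\beta}=\Gamma_{\chi,\beta}-\Gamma_0$ lies in the connected component $\mathcal G_0$ of $0$ in $\mathcal G$.*

The difference $\gamma-\gamma_0$ vanishes for large $y$, and $|\gamma'-\gamma_0'|\le CW_4$. Convolution with $\phi(\cdot+i\tau)$ preserves this bound up to a constant, because $W_4(y-u)\le e^{4|u|}W_4(y)$. So $\Delta_{\chi,\beta}\in Y$. It is good by (11), since $t'd\ge ce^{-2\epsilon y}$ for $y\ge0$ and $t'd\ge ce^{\epsilon y}$ for $y\le0$.

Next, $\beta\mapsto\gamma'/W_4$ is continuous in the supremum norm. Locally in $\beta$, it does not depend on $\beta$ for large $y$. On bounded intervals of $y$, use continuous dependence in (9). For very negative $y$, it equals $\epsilon k_\beta\chi'(\beta+k_\beta e^{\epsilon y})$, with $k_\beta$ continuous.

Hence $\beta\mapsto\Delta_{\chi,\beta}$ is continuous in $Y$. For large $\beta$ it equals $\Delta_{\chi_0,\beta}$, which is joined in the same way to $\Delta_{\chi_0,0}=0$. This proves the claim.

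**Step 4. Lévy densities.** Let $\Delta$ range over a ball from Claim A. For $s\in\mathbb C\setminus(-\infty,0]$ and $u,x>0$, define
$$F_\Delta(s)=f\big((\Gamma_0+\Delta)(\log s)\big),$$
$$m_\Delta(u)=\frac1{2\pi}\int_{-\pi}^{\pi}h_\Delta(\log u+i\tau)\,d\tau,\qquad\nu_\Delta(x)=\int_0^\infty e^{-ux}m_\Delta(u)\,du.$$
The jump of $F_\Delta$ across the cut at $-u$ is $2\pi i\,m_\Delta(u)$. The function $m_0$ is real and bounded, and $m_0(u)\ge cW_3(\log u)$. Together with (12), this gives
$$\operatorname{Re}m_\Delta\ge c\,m_0,\qquad|m_\Delta|\le C\,m_0,\qquad|m_\Delta-m_0|\le C\min\{1,u^{-3}\}.\tag{13}$$

Both $F_\Delta$ and $F_0$ are bounded near $s=0$. At infinity, $F_0=O(\log|s|)$ by (11), and $F_\Delta-F_0=O(|s|^{-3})$ by (G2). Cauchy's formula on a keyhole contour therefore gives, for $s,\sigma>0$,
$$F_0(s)-F_0(\sigma)=\int_0^\infty\Big(\frac1{u+\sigma}-\frac1{u+s}\Big)m_0\,du=\int_0^\infty(e^{-\sigma x}-e^{-sx})\,\nu_0\,dx,\tag{14}$$
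$$F_\Delta(\sigma)-F_0(\sigma)=-\int_0^\infty\frac{m_\Delta-m_0}{u+\sigma}\,du=-\int_0^\infty e^{-\sigma x}(\nu_\Delta-\nu_0)\,dx.\tag{15}$$
Multiply (15) by $\sigma$ and let $\sigma\to\infty$. This shows that $\int(m_\Delta-m_0)\,du=0$. Consequently
$$|\nu_\Delta(x)-\nu_0(x)|\le x\int_0^\infty u\,|m_\Delta-m_0|\,du\le Cx.$$
For $x\le1$ we also have $\nu_0(x)\ge\nu_0(1)\ge c$, so $|\nu_\Delta/\nu_0-1|\le Cx$. For all $x$, (13) confines $\nu_\Delta/\nu_0$ to a compact subset of the open right half-plane. It follows that
$$\mathcal R_\Delta(x,z)=\frac1x\log\frac{\nu_\Delta(x,z)}{\nu_0(x,z)}$$
is bounded on $(0,\infty)\times\mathcal Z$, uniformly over the ball. It is holomorphic in $\Delta$ for each $(x,z)$, and real for real $\Delta$. Along any finite-dimensional analytic family in $\mathcal G$, it is thus analytic in the supremum norm.

**Step 5. A finite-dimensional family of curves.** Let $\omega(y)=\int_y^\infty\phi$. For $v\in\mathbb R^D$, write $\omega v$ for the element $y\mapsto(\omega(y)v,0)$ of $Y$.

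By (7) and Claim B, each $\xi\in\Xi$ has some $\Delta_\xi\in\mathcal G_0$ with $(\Gamma_0+\Delta_\xi)(-\infty)\in\{\xi\}\times\mathbb R$. Choose $\rho_\xi>0$ so that $\Delta+\omega v$ is good whenever $\|\Delta-\Delta_\xi\|<\rho_\xi$ and $|v|<3\rho_\xi$. Countably many of the balls $B(\xi,\rho_\xi)$ cover $\Xi$. Call their centres *selected*.

Take a polygonal path in $\mathcal G_0$ whose vertices $P_0,P_1,\dots$ include $\Delta_\xi$ for every selected $\xi$. Given decreasing tolerances $\eta_j>0$, choose $\tau_0<\tau_1<\cdots$ tending to infinity with
$$\omega\Big(\frac{\tau_j-\tau_{j-1}}2\Big)\sum_{i\le j}\|P_i-P_{i-1}\|\le2^{-j}\eta_j,$$
and put
$$\mathcal C(\tau)=P_0+\sum_{j\ge1}\omega(\tau_j-\tau)(P_j-P_{j-1}).$$
This curve is entire, since $|\omega(x+i\sigma)|\le e^{\sigma^2/2}\omega(x)$. If $\tau_j$ is the point of $\{\tau_1,\tau_2,\dots\}$ nearest to the real number $\tau$, then $\mathcal C(\tau)$ is within $\eta_j$ of the segment $[P_{j-1},P_j]$. At $(\tau_j+\tau_{j+1})/2$ it is within $\eta_j$ of $P_j$. With small tolerances, $\mathcal C$ therefore stays in $\mathcal G$ and passes as close as we wish to each selected $\Delta_\xi$.

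For $\theta=(\tau,v)\in\mathbb R^{D+1}$, put $\Delta_\theta=\mathcal C(\tau)+\omega v$. Let $\Omega$ be the component of $\{\theta:\Delta_\theta\in\mathcal G\}$ that contains $\mathbb R\times\{0\}$. For $(y,\theta)\in\mathbb R\times\Omega$, write
$$(\Gamma_0+\Delta_\theta)(y)=\big(p(y,\theta),a(y,\theta)\big)\in N.$$
The map $p$ is a submersion into $O$, because $\partial p/\partial v=\omega(y)I$.

Its image contains $\Xi$. Indeed, for a selected $\xi$, choose $\tau$ and a very negative $y$ such that
$$\|\mathcal C(\tau)-\Delta_\xi\|<\rho_\xi,\qquad|p(y,\tau,0)-\xi|<\rho_\xi,\qquad\omega(y)>2/3.$$
The points $(\tau,v)$ with $|v|<3\rho_\xi$ then lie in $\Omega$, and their images cover $B(\xi,\rho_\xi)$. Hence $r\circ p$ is a surjective analytic submersion onto $\Xi$.

**Step 6. Making the coefficients nonnegative.** Let $n=D+1$. Apply Lemma 2 to $\theta\mapsto\mathcal R_{\Delta_\theta}$ to obtain $\Phi:\mathbb R^n\to\Omega$. For $w=(w_0,\dots,w_n)\in(0,1)^{n+1}$, set
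$$\theta(w)=\Phi\Big(\big(\log(1-w_0)-\log(1-w_j)\big)_{j=1}^n\Big).$$
This is a surjective submersion onto $\Omega$. On the complex unit polydisc, each argument of $\Phi$ has imaginary part less than $\pi$ in modulus. So there is an expansion
$$\mathcal R(w):=\mathcal R_{\Delta_{\theta(w)}}=\sum_{\mathbf m\in\mathbb N^{n+1}}\mathcal R_{\mathbf m}w^{\mathbf m}$$
that converges absolutely in norm on the polydisc. Its coefficients are bounded real functions of $(x,z)$. Define
$$\kappa(w)=\sum_{\mathbf m}\big(1+\|\mathcal R_{\mathbf m}\|\big)w^{\mathbf m}.$$
For positive $w$, this is finite exactly when every $w_j<1$. The series $\kappa+\mathcal R$ has positive coefficients for every $(x,z)$.

Let $\lambda=(-s,\log w_0,\dots,\log w_n)$ and $\Lambda=\{\lambda:\kappa(w)<s\}$, an open subset of $\mathbb R^{D+3}$. Evaluate $p$ and $a$ at
$$y=\log(s-\kappa(w)),\qquad\theta=\theta(w),$$
and put $\Pi(\lambda)=r(p)$. The map $\lambda\mapsto(y,w)$ is a diffeomorphism onto $\mathbb R\times(0,1)^{n+1}$. So $\Pi$ is a surjective analytic submersion onto $\Xi$.

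Equations (14) and (15) with $\sigma=s-\kappa(w)$ give $f(p,a)=F_0(s)-J(s,w)$, where
$$J(s,w)=\int_0^\infty e^{-sx}\,\nu_0(x)\big(e^{x(\kappa(w)+\mathcal R(w))}-1\big)\,dx.$$
By (6), for each $z$,
$$\frac{e^{-a}\,q_{\Pi(\lambda)}(z)}{s-\kappa(w)}=e^{-S(z)F_0(s)(z)}\cdot e^{S(z)J(s,w)(z)}\cdot\int_0^\infty e^{-sx}e^{x\kappa(w)}dx.\tag{16}$$

**Step 7. The exponential family.** Each factor on the right of (16) has the form $\int e^{-sx}w^{\mathbf m}\,d\mu$ for a nonzero positive measure $\mu$ on $[0,\infty)\times\mathbb N^{n+1}$.

- By (14), $F_0'$ is completely monotone, and hence so is $e^{-SF_0}$. Bernstein's theorem states that such a function is the Laplace transform of a positive measure on $[0,\infty)$ [Schilling et al., 2012, Theorem 1.4].
- The function $J$ has this form by Step 6. Summing convolution powers gives the same for $e^{SJ}$.
- The third factor has this form by expanding $e^{x\kappa(w)}$. Its measure has full support, and its transform is finite exactly on $\Lambda$.

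Let $H_z$ be the convolution of these three measures. Its transform is (16) on $\Lambda$ and is infinite elsewhere. The transform is measurable in $z$, so $H_z$ is a measurable kernel by the monotone class theorem.

Take $H=dz\,H_z(dx,d\mathbf m)$ and $T=(x,\mathbf m)$. Integrating (16) over $z$ shows that the natural parameter space is exactly $\Lambda$, that $e^{A}=e^{-a}/(s-\kappa(w))$, and that the $z$-marginal is $q_{\Pi(\lambda)}$. The family is regular because $\Lambda$ is open. It is minimal because the third measure is carried by no hyperplane. It is pointed because $T\ge0$. ∎

# D Curved families and obstructions

## D.1 Proof of Corollary 3

In any lift, (5) gives
$$\log L_z(\lambda)=(\Pi(\lambda)-\xi_0)^\top t(z)+c(\lambda),\tag{17}$$
with $c$ independent of $z$. Evaluating at $D+1$ affinely independent values of $t$ shows that $\Pi$ and $c$ are analytic. Since $\Pi$ has constant rank and is open onto $M$, the manifold $M$ is analytic.

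An analytic $M$ that lies in no proper affine subspace is an analytic model with $S\asymp1+|t|$. A vector $u$ is lightening exactly when $u^\top t\le C-c|t|$ for some constants $c,C>0$. Testing the vectors $u\pm ce_j$ shows that this means $u\in\operatorname{int}B$. Now apply Theorem 2. If $t$ is bounded, then $B=\mathbb R^D$ and condition (ii) is automatic. ∎

## D.2 Proof of Proposition 4

**(i)** Since $\Pi$ is open, some compact subset of $\Lambda$ maps onto $\Xi$. It lies in the convex hull of finitely many points $\lambda_j\in\Lambda$. Put $\bar q=\max_jq_{\Pi(\lambda_j)}$. By log-convexity of $L_z$, every member satisfies $q_\xi\le C\bar q$.

Fix $\lambda\in\Lambda$. For small $\tau>0$ we can write $\lambda_j=(1-\tau)\lambda_j'+\tau\lambda$ with all $\lambda_j'\in\Lambda$. Log-convexity then gives $\bar q\le C\,\bar q^{\,1-\tau}q_{\Pi(\lambda)}^{\tau}$. So every member is comparable to $\bar q$.

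**(ii)** The left side of (17) is convex. Thus $(\partial_v^2\Pi)^\top t\ge-\partial_v^2c$ for every direction $v$, which means $-\partial_v^2\Pi\in B=\{0\}$. Hence $\Pi$ is affine, and $M=\Pi(\Lambda)$ is convex and open in its affine hull.

**(iii)** By Lemma 1, the function $-\log(2b(\lambda))-|z-\mu(\lambda)|/b(\lambda)$ is smooth in $\lambda$ for almost every $z$. It is not differentiable where $\mu(\lambda)=z$, because $\mu$ is a submersion. Such a point exists for every $z$.

**(iv)** By Lemma 1, the characteristic function
$$\varphi_\lambda(t)=e^{-A(\lambda)}\int e^{itz}L_z(\lambda)\,dz$$
is holomorphic in $\lambda$ on a complex ball around each real point. Both the ball and a bound for $|\varphi_\lambda(t)|$ can be chosen independently of the real argument $t$.

For real $\lambda$ and $t>0$,
$$\varphi_\lambda(t)\varphi_\lambda(-t)=\exp\big(-c(\lambda)\,t^{\alpha(\lambda)}\big),\qquad c(\lambda)>0.$$
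The values $t=1,2$ show that $c$ and $\alpha$ are analytic, so the identity persists on a smaller complex ball. A non-constant $\alpha$ takes a non-real value there with $\operatorname{Re}\alpha>0$ and $c\ne0$. At that point the right side is unbounded in $t$, a contradiction. ∎

# E Verification of Table 1

On a finite sample space, Definition 2 is ordinary analyticity of the probabilities. For the other families we use densities with respect to Lebesgue measure.

**Skew-$t$.** Let $Q=(z-\mu)^\top\Sigma^{-1}(z-\mu)$. The density of Azzalini and Capitanio [2003], with the diagonal scaling absorbed into $\alpha$, is
$$2\,t_d(z;\mu,\Sigma,\nu)\;\mathcal T_{\nu+d}\Big(\alpha^\top(z-\mu)\sqrt{\tfrac{\nu+d}{\nu+Q}}\Big),$$
where $\mathcal T_{\nu+d}$ is the univariate Student distribution function.

The ratio $(\nu+Q)/(1+|z|^2)$ is analytic into $X$ and bounded away from zero. The argument of $\mathcal T_{\nu+d}$ is therefore analytic into $X$. Since $\mathcal T_{\nu+d}(x)$ is positive and jointly analytic in $(\nu,x)$,
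$$\log q_\xi=-\tfrac{\nu+d}2\log(1+|z|^2)+b_\xi,$$
with $b_\xi$ analytic into $X$. So the model is analytic, and every vector that increases $\nu$ is lightening. The parameter space is convex, so any two points precede any third with larger $\nu$.

**Logistic.** Here $\log q=-\log\sigma-2\log(2\cosh x)$ with $x=(z-\mu)/(2\sigma)$. For complex parameters near a real point, $|\operatorname{Im}x|\le(1+|\operatorname{Re}x|)/2$. On that region $\log(2\cosh x)$ is holomorphic, and it differs from $\pm x$ by a bounded amount when $\pm\operatorname{Re}x\ge0$.

Thus $\log q=-|z|/\sigma+b_\xi$ with $b_\xi$ analytic into $X$. Segments that decrease $\sigma$ are lightening, so the model is directed.

**Stable laws with fixed index $\alpha\in(1,2)$.** With $x=z-\mu$ and $c_\pm=\sigma^\alpha(1\mp i\beta\tan\frac{\pi\alpha}2)$, the density is
$$q(z)=\frac1{2\pi}\sum_\pm\int_0^\infty e^{\mp itx-c_\pm t^\alpha}dt.$$
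It is holomorphic in $(\beta,\sigma,\mu)$ near each real point, and positive at real points [Zolotarev, 1986].

For $z\to+\infty$, rotate the two rays by a small angle $\mp\vartheta$, keeping $\operatorname{Re}(c_\pm t^\alpha)>0$. The inequality $|e^{-\zeta}-1+\zeta|\le|\zeta|^2/2$, valid for $\operatorname{Re}\zeta\ge0$, gives
$$q(z)=\frac{\Gamma(\alpha+1)}\pi\sin\frac{\pi\alpha}2\,\sigma^\alpha(1+\beta)\,x^{-\alpha-1}\big(1+O(|x|^{-\alpha})\big),$$
locally uniformly in the complex parameters. The left tail is the same with $-x$ and $1-\beta$. Hence $(1+|z|)^{\alpha+1}q$ is analytic into $X$ and bounded away from zero when $|\beta|<1$. Theorem 1 applies.

**Gaussian models with a free scale.** Let $\theta$ range over a connected embedded analytic manifold. The log-density is a quadratic polynomial in $z$ with analytic coefficients, and $S\asymp1+|z|^2$. A vector is lightening when the corresponding derivative of the precision matrix is positive definite.

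For any smooth path $\theta(t)$ on $[0,1]$, the path $(\theta(t),\sigma e^{-Ct})$ is therefore lightening once $C$ is large. So $(\theta,\sigma)$ and $(\theta',\sigma')$ both precede $(\theta',\sigma'')$ for small $\sigma''$, and the model is directed. ∎
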